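# Posterior Moments and Tails for Nonstationary Spatial Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

Bayesian adaptive thin-plate splines are summarized by maps of posterior means and standard deviations, but the theorem of Yue and Speckman (2010) addresses only posterior propriety. In this article, we determine which posterior moments exist at sites without data. For almost every dataset with at least six observations and every proper prior on the smoothing parameters, the moment of order $p$ is finite if and only if $p\le\kappa$. The index $\kappa\in\{0,\dots,4\}$ depends only on the site and on the set of observed sites. The same criterion holds for all nonconstant datasets of that size under a moment condition on the prior, which follows from the assumptions of Yue and Speckman in each of their three cases. We also bound the posterior tails and evaluate $\kappa$ for several designs. One corner of the lattice has infinite posterior variance whenever it is unobserved.

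**Key Words:** Discrete Laplacian; Missing data; Posterior propriety; Spatially adaptive; Tail index.

## 1. INTRODUCTION

Prediction at locations without data is a central use of spatial smoothing. When the roughness of a surface varies over the region, it is natural to let the prior variance vary as well. The Bayesian adaptive thin-plate spline (BATS) of Yue and Speckman (2010) does this with two Gaussian Markov random fields (GMRFs), one for the surface and one for its local log precisions.

The data model is

$$\mathbf y=\mathbf D\mathbf z+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim \mathrm N_N(\mathbf 0,\tau^{-1}\mathbf I_N),\tag{1.1}$$

where $\mathbf z$ is the surface on a lattice and $\mathbf D$ is the incidence matrix. The prior is improper, and Theorem 1 of Yue and Speckman (2010) gives sufficient conditions for a proper posterior. Propriety alone does not ensure that the posterior mean and standard deviation of $\mathbf z$ exist.

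We strengthen that theorem to an exact criterion for moments. Let $\mathbf B$ be the Laplacian difference matrix in the prior. For an unobserved site $j$, consider the surfaces that vanish at all observed sites but not at $j$, and let $\kappa+1$ be the smallest number of nonzero entries of $\mathbf B\mathbf z$ among them. For $N\ge6$, almost every $\mathbf y$, and every proper prior on the smoothing parameters, we prove that

$$E(|z_j|^p\mid\mathbf y)<\infty\quad\Longleftrightarrow\quad p\le\kappa .\tag{1.2}$$

The remaining nonconstant datasets are covered under a negative moment condition on the prior. Since $\kappa\le4$, no prior on the smoothing parameters gives an unobserved site a finite fifth moment, however large the sample.

Earlier work on these models concerns propriety. Speckman and Sun (2003) treated nonadaptive intrinsic autoregressions, and Yue, Speckman, and Sun (2012) treated the one-dimensional adaptive model. Mascaretti and Kowal (2026) proved propriety for a related shrinkage prior on graphs, with complete data and a proper prior on the error variance. We know of no earlier determination of posterior moments or tails for BATS.

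Related phenomena occur in other models. Fernández and Steel (2000) showed that the design affects the existence of posterior moments in regression with scale mixtures of normals. We borrow their device of ordering the mixing variables and applying the Cauchy–Binet formula. Fernández and Steel (1999) stressed that a posterior can fail to exist on a null set of samples. The loss of posterior moments caused by exponentiation is familiar in lognormal models (e.g., Fabrizi and Trivisano 2012). A recent preprint (arXiv:2612.22195) finds tail indices for binary regression under separation. There the moment of critical order is infinite, whereas in (1.2) it is finite.

Section 2 describes the model and states the results on moments and tails. Section 3 evaluates $\kappa$ on the lattice, and Section 4 lists the questions left open. The theorems are proved in the Appendix.

## 2. POSTERIOR MOMENTS OF ADAPTIVE THIN-PLATE SPLINES

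### 2.1 THE NONSTATIONARY GMRF PRIOR

Take an $n_1\times n_2$ lattice with $n_1,n_2\ge3$, and put $n=n_1n_2$ and $q=n-1$. Its Laplacian is

$$(\Delta\mathbf z)_j=\sum_{i\sim j}(z_i-z_j),$$

where the sum runs over the nearest neighbors of $j$ in the lattice. These are the centered five-point differences with the edge and corner corrections of Yue and Speckman (2010). Deleting the row of the corner $o=(1,1)$ gives a $q\times n$ matrix $\mathbf B$ of rank $q$, whose null space consists of the constants.

Write $\xi=(\xi_1,\xi_2)$ for the smoothing parameters and $\zeta=\xi_1\xi_2$. The prior is

$$
\begin{aligned}
[\mathbf z\mid\tau,\xi_1,\boldsymbol\gamma]&\propto(\tau\xi_1)^{q/2}\exp\Big\{-\frac{\tau\xi_1}{2}\sum_{i=1}^q e^{\gamma_i}(\mathbf B\mathbf z)_i^2\Big\},\\
[\boldsymbol\gamma\mid\tau,\xi]&\propto(\tau\zeta)^{(q-1)/2}\exp\Big(-\frac{\tau\zeta}{2}\boldsymbol\gamma'\mathbf M\boldsymbol\gamma\Big)I_{(\mathbf 1'\boldsymbol\gamma=0)},\\
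[\tau]&\propto1/\tau,\qquad \xi\sim\Pi .
\end{aligned}\tag{2.1}
$$

Here $\Pi$ is a nonzero $\sigma$-finite measure on $(0,\infty)^2$. Of the first-order structure matrix $\mathbf M$ we use only that it is positive semidefinite with null space spanned by $\mathbf 1$.

Let $\mathrm{SSE}=\min_{\mathbf z}\|\mathbf y-\mathbf D\mathbf z\|^2$. Yue and Speckman assume that $\Pi$ is proper and distinguish three cases.

*Case 1:* $\mathrm{SSE}>0$. They need no further condition.

*Case 2:* Every site has exactly one observation. They require $E\xi_2^{-(N-1)/2}<\infty$.

*Case 3:* No site has more than one observation, and some have none. They require $E\zeta^{-(N-1)/2}<\infty$.

### 2.2 TWO SPARSITY INDICES

Let $\|\mathbf u\|_0$ count the nonzero entries of $\mathbf u$, and let $\mathbf e_j$ be the indicator of site $j$. For $\mathbf c\in\mathbb R^n$, define

$$\kappa(\mathbf c)=\min\{\|\mathbf B\mathbf z\|_0:\ \mathbf D\mathbf z=\mathbf 0,\ \mathbf c'\mathbf z\ne0\}-1.\tag{2.2}$$

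This is a version, for one functional, of the spark of Donoho and Elad (2003). If $\mathbf c$ is supported on the observed sites, then $\kappa(\mathbf c)=\infty$. Otherwise we may take $\mathbf z=\mathbf e_j$ for an unobserved $j$ with $c_j\ne0$, so $0\le\kappa(\mathbf c)\le4$.

The second index describes the data. Put $d=N-1$, let $r+1$ be the number of observed sites, and set

$$k=\begin{cases}\min\{\|\mathbf B\mathbf z\|_0:\mathbf D\mathbf z=\mathbf y\},&\mathrm{SSE}=0,\\ d,&\mathrm{SSE}>0.\end{cases}$$

Nonconstant data have $k\ge1$, and $k\le r\le d$ when $\mathrm{SSE}=0$ (see Section A.1).

Call $\mathbf y$ *regular* if it is nonconstant and $k=d$. All data in Case 1 are regular. For $N\ge2$, almost every $\mathbf y$ is regular under any design, because $k<d$ places $\mathbf y$ in one of finitely many subspaces of dimension at most $N-1$.

### 2.3 HYPERPRIORS, PROPRIETY, AND MOMENTS

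Define the weight

$$\omega(\xi)=\begin{cases}1,&\mathbf y\text{ regular},\\ 1+\min\{\zeta^{-(d-k)/2},\,\xi_2^{-d/2}\},&\mathbf y\text{ not regular, Case 2},\\ 1+\zeta^{-(d-k)/2}+\xi_1^{-(d-r)/2},&\text{otherwise}.\end{cases}\tag{2.3}$$

**Theorem 1.** *Consider model* (1.1) *with prior* (2.1). *Let* $\mathbf y$ *be nonconstant, let* $\mathbf c\in\mathbb R^n$, *and write* $\kappa=\kappa(\mathbf c)$.

(a) *If* $\int\omega\,d\Pi<\infty$, *then the joint posterior is proper, and* $E(|\mathbf c'\mathbf z|^p\mid\mathbf y)<\infty$ *whenever* $0\le p\le\kappa$ *and* $p<N-1$.

(b) *If* $\kappa<\infty$, *then for every* $\Pi$ *that gives a proper posterior,*

$$\liminf_{t\to\infty}\ t^{\kappa}(\log t)^{N}P(|\mathbf c'\mathbf z|>t\mid\mathbf y)>0,$$

*and all absolute moments of order* $p>\kappa$ *are infinite.*

*In particular, suppose that* $\int\omega\,d\Pi<\infty$, *that* $N\ge6$, *and that* $c_j\ne0$ *at some unobserved site. Then, for* $p\ge 0$,

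$$E(|\mathbf c'\mathbf z|^p\mid\mathbf y)<\infty\quad\Longleftrightarrow\quad p\le\kappa(\mathbf c).$$

In Case 3 we have $r=d$, so the last term in (2.3) is constant. Thus in each of the three cases the assumptions of Yue and Speckman imply $\int\omega\,d\Pi<\infty$, and their theorem for nonconstant data follows from (a) with $p=0$. For regular data, both of their negative moment conditions can be dropped.

The next result explains the restrictions in (a).

**Proposition 1.**

(a) *If* $\mathbf y$ *is constant, the posterior is improper for every* $\Pi$.

(b) *In Case 2 or 3, let* $1\le k<d$ *and* $0\le\alpha<(d-k)/2$. *Some proper* $\Pi$ *with* $E\zeta^{-\alpha}<\infty$ *gives an improper posterior.*

(c) *If* $\mathbf y$ *is regular, some proper* $\Pi$ *gives* $E(|z_j|^{N-1}\mid\mathbf y)=\infty$ *at every site, observed or not.*

### 2.4 POSTERIOR TAILS

Within the class of Theorem 1(a), the hyperprior cannot change the range of finite moments at an unobserved site when $N\ge6$. It does affect the logarithmic factor in the tail.

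**Theorem 2.** *Let* $\mathbf y$ *be regular,* $N\ge6$, *and* $1\le\kappa=\kappa(\mathbf c)<\infty$. *Let* $\Pi$ *be a probability measure with* $E(\xi_1^{\epsilon}+\xi_1^{-\epsilon})<\infty$ *for some* $\epsilon>0$. *Put* $\lambda=(N-1-\kappa)/2$ *and* $Z_t=\zeta\log^2t$. *There is a constant* $C$ *such that, for all large* $t$,

$$C^{-1}E\big(Z_t^{-\lambda}I_{(Z_t\ge1)}\big)\le t^\kappa(\log t)^{\kappa+1}P(|\mathbf c'\mathbf z|>t\mid\mathbf y)\le C\,E\min(1,Z_t^{-\lambda}),\tag{2.4}$$

*where the expectations are under* $\Pi$.

The two bounds have the same order for the priors recommended by Yue and Speckman. A Pareto prior here has density $a/(a+x)^2$ with $a>0$.

**Corollary 1.** *Let* $\mathbf y$ *be regular,* $N\ge8$, *and* $1\le\kappa<\infty$. *For independent* $\xi_1$ *and* $\xi_2$, *the exact order of* $P(|\mathbf c'\mathbf z|>t\mid\mathbf y)$ *as* $t\to\infty$ *is as follows.*

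| Prior on $\xi_1$ | Prior on $\xi_2$ | Order of the tail |
|---|---|---|
| Inverse gamma | Inverse gamma | $t^{-\kappa}(\log t)^{-N}$ |
| Pareto | Inverse gamma | $t^{-\kappa}(\log t)^{-\kappa-3}$ |
| Pareto | Pareto | $t^{-\kappa}(\log t)^{-\kappa-3}\log\log t$ |

## 3. THE MOMENT INDEX ON A LATTICE

### 3.1 SURFACES WITH A SPARSE LAPLACIAN

To evaluate (2.2), we need lower bounds on $\|\mathbf B\mathbf z\|_0$. Both facts below start from an extreme point argument, similar to the two-points condition of Blåsten et al. (2021).

Write sites as $(i_1,i_2)$, and let $m$ be the largest value of $i_1+i_2$ on the support of $\mathbf z\ne\mathbf 0$. Among the support points on that diagonal, take the one with largest $i_1$ and increase $i_1$ by one. Likewise, take the one with largest $i_2$ and increase $i_2$ by one. Each new site has exactly one neighbor in the support. Hence, provided these sites belong to the lattice,

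$$\Delta\mathbf z\ne0\ \text{ at two distinct sites with } i_1+i_2=m+1.\tag{3.1}$$

**Fact 1.** *If* $\mathbf z\ne\mathbf 0$ *vanishes on the boundary of the lattice, then* $\|\mathbf B\mathbf z\|_0\ge5$.

**Proof:** Extend $\mathbf z$ by zero to $\mathbb Z^2$. Its Laplacian on $\mathbb Z^2$ vanishes at $o$ and off the lattice, and it has the same support $A$ as $\mathbf B\mathbf z$. Put $X=i_1+i_2$ and $Y=i_1-i_2$, with extreme values $X_-<X_+$ and $Y_-<Y_+$ on $A$.

By (3.1) and its reflections, each of the lines $X=X_\pm$ and $Y=Y_\pm$ contains at least two points of $A$. If $|A|\le4$, then $A$ must consist of the four intersections of these lines. The function $H=(X-X_-)(Y-Y_-)$ is discrete harmonic, because $XY=i_1^2-i_2^2$. It is nonzero at exactly one point of $A$. This contradicts $\sum H\,\Delta\mathbf z=\sum\mathbf z\,\Delta H=0$. □

**Fact 2.** *Suppose that* $\mathbf z\ne\mathbf 0$ *vanishes on the first two or the last two rows, and also on the first two or the last two columns. If* $\|\mathbf B\mathbf z\|_0\le2$, *then* $\mathbf z$ *is a multiple of* $\mathbf e_o$.

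**Proof:** Reflect the lattice so that $\mathbf z$ vanishes on the last two rows and columns. The site $o$ is then one of the four corners. The two sites in (3.1) are not corners, so they make up the support of $\mathbf B\mathbf z$. Thus $\Delta\mathbf z=0$ on $\mathcal T\setminus\{o\}$, where $\mathcal T=\{i_1+i_2\le m\}$, and $\mathbf z=0$ off $\mathcal T$.

If $z_o=0$, the maximum principle gives $\mathbf z=\mathbf 0$. We may therefore assume $z_o>0$, which forces $o=(1,1)$ in the reflected coordinates. The strong maximum principle then gives $\mathbf z>0$ throughout the connected set $\mathcal T$. It follows that $m<\min(n_1,n_2)$, and that $\Delta\mathbf z>0$ at all $m$ sites with $i_1+i_2=m+1$. Hence $m=2$. □

### 3.2 FIXED AND RANDOM DESIGNS

**Theorem 3.** *For an unobserved site* $j$, *write* $\kappa_j=\kappa(\mathbf e_j)$.

(a) *For every design,* $\kappa_j\le4$ *in the interior,* $\kappa_j\le3$ *on an edge,* $\kappa_j\le2$ *at a corner, and* $\kappa_o\le1$.

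(b) *If all boundary sites are observed, then* $\kappa_j=4$ *at every unobserved site.*

(c) *If* $n_1$ *is odd and all observations lie in the middle row, then* $\kappa_j=0$ *at every site off that row.*

(d) *Suppose that sites are observed independently, each with probability at least* $\pi_0>0$. *Let* $R=9\pi_0^{-1}\log n$, *and assume* $\min(n_1,n_2)\ge2R+1$. *With probability at least* $1-1/n$, *the following hold simultaneously at all unobserved sites:* $\kappa_o=1$; $\kappa_j\ge2$ *for* $j\ne o$; *and* $\kappa_j=4$ *if* $j$ *is at distance at least* $2R$ *from the boundary.*

Deleting the row of $o$ from the Laplacian thus has a definite cost. If $o$ is unobserved, its posterior second moment is infinite under every $\Pi$ that gives a proper posterior. On the event in (d), with $N\ge6$ and under the assumptions of Theorem 1(a), it is the only site without a finite variance. For the transect design in (c), the posterior mean does not exist at any site off the transect.

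The precipitation analysis of Yue and Speckman (2010) maps posterior standard deviations on a lattice with 57% of its sites empty. None of the empty sites has a finite moment of order above four. Under the assumptions of Theorem 1(a), the whole map is finite exactly when no nonzero $\mathbf z$ satisfies both $\mathbf D\mathbf z=\mathbf 0$ and $\|\mathbf B\mathbf z\|_0\le2$. We have not checked this condition for their stations.

## 4. SUMMARY AND FUTURE WORK

We have extended the propriety theorem for BATS to a necessary and sufficient condition for finite moments at unobserved sites. The condition applies to nonconstant data with $N\ge6$ whenever $\int\omega\,d\Pi<\infty$, and it involves only the design. Where a mean or variance fails to exist, posterior quantiles remain valid summaries.

Three questions remain. For data that are not regular, integrability of $\omega$ is only a sufficient condition, although in Cases 2 and 3 the exponent of $\zeta$ cannot be lowered. For improper $\Pi$, we have proved only the negative half of the criterion. At observed sites, the moment of order $N-1$ can fail under a proper hyperprior, and we have not classified moments of that order or higher.

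## APPENDIX: PROOFS

Except in the proof of Proposition 1(a), $\mathbf y$ is nonconstant. The positive constants $C$ and $b$, and those implied by $\lesssim$ and $\gtrsim$, may change from line to line. They depend only on $\mathbf B,\mathbf D,\mathbf M,\mathbf y,\mathbf c$, and $p$, and also on $\Pi$ once $\xi$ has been integrated out.

### A.1 REDUCTION TO VARIANCE COMPONENTS

Put $\sigma^2=1/\tau=e^s$, $h=\sigma\zeta^{-1/2}$, and $\boldsymbol\gamma=-h\mathbf w$. The prior of $(s,\mathbf w,\xi)$ is the product of Lebesgue measure, $\mathrm N_q(\mathbf 0,\mathbf M^+)$, and $\Pi$. We have $\sum_iw_i=0$, and any $q-1$ or fewer coordinates of $\mathbf w$ have a nonsingular normal law.

Given these variables, $\mathbf z$ is flat along $\mathbf 1$, and the $(\mathbf B\mathbf z)_i$ are independent $\mathrm N(0,v_i)$, where

$$\ell_i=\log v_i=s-\log\xi_1+hw_i.\tag{A.1}$$

Let $\mathbf K$ be a $d\times N$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1$. Set $\mathbf x=\mathbf K\mathbf y$ and $\mathbf G=\mathbf K\mathbf D\mathbf B^+$, with columns $\mathbf g_i$. Then $\mathbf G\mathbf B=\mathbf K\mathbf D$, and $\mathbf G$ has rank $r$. Since $\mathbf B$ is onto and constants can be added to $\mathbf z$,

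$$
\begin{aligned}
\mathbf G\mathbf u=\mathbf 0&\iff\mathbf u=\mathbf B\mathbf z\text{ for some }\mathbf z\text{ with }\mathbf D\mathbf z=\mathbf 0,\\
\mathbf G\mathbf u=\mathbf x&\iff\mathbf u=\mathbf B\mathbf z\text{ for some }\mathbf z\text{ with }\mathbf D\mathbf z=\mathbf y.
\end{aligned}\tag{A.2}
$$

In particular, $\mathbf x$ is not in the span of fewer than $k$ columns of $\mathbf G$, and $k\le r$ if $\mathrm{SSE}=0$.

Integrating out $\mathbf z$ leaves a constant multiple of

$$L=|\boldsymbol\Sigma|^{-1/2}\exp(-\mathbf x'\boldsymbol\Sigma^{-1}\mathbf x/2),\qquad \boldsymbol\Sigma=\sigma^2\mathbf I_d+\sum_iv_i\mathbf g_i\mathbf g_i'.$$

For a nonnegative function or an event $F$, write

$$\mathcal I_\xi(F)=\int_{\mathbb R}E_{\mathbf w}(FL)\,ds.$$

The posterior is proper exactly when $\int\mathcal I_\xi(1)\,d\Pi<\infty$. In that case $E(F\mid\mathbf y)$ is a fixed multiple of $\int\mathcal I_\xi(F)\,d\Pi$.

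Given $\mathbf y$ and $(s,\mathbf w,\xi)$, the variable $\mathbf c'\mathbf z$ is normal. Its mean is $\mathbf c'\hat{\mathbf z}$, where $\hat{\mathbf z}$ minimizes $\sigma^{-2}\|\mathbf y-\mathbf D\mathbf z\|^2+\sum_i(\mathbf B\mathbf z)_i^2/v_i$. Its variance is

$$V=\sup_{\mathbf z\ne\mathbf 0}\frac{(\mathbf c'\mathbf z)^2}{\sigma^{-2}\|\mathbf D\mathbf z\|^2+\sum_i(\mathbf B\mathbf z)_i^2/v_i}.\tag{A.3}$$

For $1\le j\le r$, let $\nu_j=\max_J\min_{i\in J}v_i$, where $J$ ranges over the sets of $j$ linearly independent columns of $\mathbf G$. Set $\nu_j=0$ for $j>r$, and define

$$\mu_j=\max(\sigma^2,\nu_j),\qquad\text{so that}\qquad\mu_1\ge\dots\ge\mu_d\ge\sigma^2.$$

Call $S$ a *circuit* if it is minimal under inclusion among the supports of $\mathbf B\mathbf z$ with $\mathbf D\mathbf z=\mathbf 0$ and $\mathbf c'\mathbf z\ne0$. The smallest circuits have $\kappa+1$ elements. Let $U=\max_S\min_{i\in S}v_i$ over all circuits, with $U=0$ if there are none.

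**Lemma A.1.**

(a) $|\mathbf c'\hat{\mathbf z}|\le C$.

(b) $L\lesssim(\mu_1\cdots\mu_d)^{-1/2}e^{-b/\mu_k}$.

(c) *The columns indexed by a circuit are dependent, and every proper subset of them is independent.*

(d) $U\lesssim V\lesssim\max(U,\sigma^2)$.

**Proof:** (a) Stewart (1989) and Todd (1990) proved that, for $\mathbf A$ of full column rank, $(\mathbf A'\boldsymbol\Omega\mathbf A)^{-1}\mathbf A'\boldsymbol\Omega$ is bounded uniformly over positive diagonal $\boldsymbol\Omega$. Apply this to $\mathbf A=(\mathbf D',\mathbf B')'$.

(b) Scan the columns in decreasing order of $v_i$, and keep each one that is outside the span of its predecessors. The $j$th column kept has variance $\nu_j$. In the Cauchy–Binet expansion

$$|\boldsymbol\Sigma|=\sum_{|J|\le d}\sigma^{2(d-|J|)}\,|\mathbf G_J'\mathbf G_J|\prod_{i\in J}v_i,$$

the term formed by the kept columns with $v_i>\sigma^2$ gives $|\boldsymbol\Sigma|\gtrsim\mu_1\cdots\mu_d$.

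The columns with $v_i>\mu_k$ have rank less than $k$, so their span does not contain $\mathbf x$. Let $\mathbf a$ be the component of $\mathbf x$ orthogonal to that span. Only finitely many spans occur, so $\|\mathbf a\|\gtrsim1$. Also $\mathbf a'\boldsymbol\Sigma\mathbf a\lesssim\mu_k\|\mathbf a\|^2$. Therefore

$$\mathbf x'\boldsymbol\Sigma^{-1}\mathbf x\ge\frac{(\mathbf a'\mathbf x)^2}{\mathbf a'\boldsymbol\Sigma\mathbf a}\gtrsim\frac1{\mu_k}.$$

(c) Let $\mathbf z$ define the circuit $S$. Dependence follows from (A.2). If a proper subset were dependent, there would be $\tilde{\mathbf z}$ with $\mathbf D\tilde{\mathbf z}=\mathbf 0$ and with $\mathbf B\tilde{\mathbf z}\ne\mathbf 0$ supported in that subset. Minimality gives $\mathbf c'\tilde{\mathbf z}=0$. Subtracting a suitable multiple of $\tilde{\mathbf z}$ from $\mathbf z$ then shrinks the support of $\mathbf B\mathbf z$ without changing $\mathbf c'\mathbf z$, a contradiction.

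(d) For the lower bound, insert in (A.3) a fixed vector defining each circuit. For the upper bound, let $J=\{i:v_i\le U\}$. Its complement contains no circuit. Hence $\mathbf D\mathbf z=\mathbf 0$ and $(\mathbf B\mathbf z)_J=\mathbf 0$ together imply $\mathbf c'\mathbf z=0$. As there are finitely many possible $J$,

$$(\mathbf c'\mathbf z)^2\lesssim\|\mathbf D\mathbf z\|^2+\sum_{i\in J}(\mathbf B\mathbf z)_i^2 .$$

The right side is at most $\max(U,\sigma^2)$ times the denominator in (A.3). □

### A.2 PROOF OF THEOREM 1(a)

The variances in (A.1) need not be monotone in $s$. The next lemma shows that they nevertheless pass through each level quickly.

**Lemma A.2.** *For fixed* $\mathbf w$, $\xi$, *and* $j$, *the set of* $s$ *for which* $\log\mu_j$ *lies in a given interval of length one has measure at most* 8.

**Proof:** The order of the $v_i$ does not depend on $s$. Thus $\log\mu_j$ equals either $s$ or $\psi(s)=s-\log\xi_1+\alpha e^{s/2}$, with $\alpha$ free of $s$. The first alternative contributes measure at most 1. If $\alpha\ge0$, then $\psi'\ge1$.

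If $\alpha<0$, then $\psi'\ge1/2$ on the half-line $|\alpha|e^{s/2}\le1$, and $\psi'\le-1/2$ on the half-line $|\alpha|e^{s/2}\ge3$. The interval between them has length $2\log3$. The total measure is at most $1+2+2+2\log3<8$. □

**Lemma A.3.** *Let* $1\le j\le d$, $0\le p\le j$, *and* $p<d$. *Then*

$$\mathcal I_\xi(\mu_j^{p/2})\lesssim\begin{cases}1,&k=d,\\ 1+\zeta^{-(d-k)/2}+\xi_1^{-(d-r)/2},&k<d.\end{cases}$$

*In Case 2 we also have* $\mathcal I_\xi(\sigma^p)\lesssim1+\xi_2^{-d/2}$.

**Proof:** Put $a_i=1-p/j$ for $i\le j$ and $a_i=1$ for $i>j$. Then $0\le a_i\le1$ and $\sum a_i=d-p$. Since $\mu_j^{\,j}\le\mu_1\cdots\mu_j$, Lemma A.1(b) gives

$$\mu_j^{p/2}L\lesssim F:=e^{-b/\mu_k}\prod_{i=1}^d\mu_i^{-a_i/2}.$$

If $k=d$, then $F\le\mu_d^{-(d-p)/2}e^{-b/\mu_d}$. By Lemma A.2, uniformly in $\mathbf w$ and $\xi$,

$$\int F\,ds\le8\sum_{m\in\mathbb Z}e^{-m(d-p)/2}\exp(-be^{-m-1})<\infty .$$

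Now let $k<d$, so that $1\le k\le r$. Split the integral into three ranges.

(i) If $\sigma^2\ge1$, then $F\le\sigma^{-(d-p)}$, whose integral is bounded.

(ii) Suppose $\zeta\le\sigma^2<1$. The factors with $i\le k$ have product at most $\max(1,\mu_k^{-k/2})$, which is bounded after multiplication by $e^{-b/\mu_k}$. Each remaining factor is at most $\sigma^{-1}$. So $F\lesssim\sigma^{-(d-k)}$, and this range contributes at most $C\zeta^{-(d-k)/2}$.

(iii) Suppose $\sigma^2<\min(1,\zeta)$, so that $h<1$. Put $W=\max_i|w_i|$ and $\mu_*=\sigma^2\max(1,\xi_1^{-1})$. For $i\le r$ we have $e^{-W}\mu_*\le\mu_i\le e^W\mu_*$. For $i>r$ we have $\mu_i=\mu_*\min(1,\xi_1)$. Hence

$$F\le e^{dW/2}\max\big(1,\xi_1^{-(d-r)/2}\big)\,\mu_*^{-(d-p)/2}\exp(-be^{-W}/\mu_*).$$

Since $ds=d\mu_*/\mu_*$, the integral is at most $Ce^{dW}\max(1,\xi_1^{-(d-r)/2})$. Finally, $Ee^{dW}<\infty$.

In Case 2, $d=r=q$ and $\mathbf G$ is invertible. Therefore $L\lesssim\prod_iv_i^{-1/2}=(\xi_1/\sigma^2)^{d/2}$. Range (ii) then contributes at most $C(\xi_1/\zeta)^{d/2}=C\xi_2^{-d/2}$ to $\mathcal I_\xi(\sigma^p)$. Ranges (i) and (iii) contribute a bounded amount, because $\sigma^2\le\mu_d$. □

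By Lemma A.1(a), the conditional $p$th absolute moment of $\mathbf c'\mathbf z$ is at most $C(1+V^{p/2})$. Lemma A.3 with $p=0$ gives $\mathcal I_\xi(1)\lesssim\omega(\xi)$. This proves propriety and settles the case $\kappa=0$.

If $1\le\kappa<\infty$, every circuit contains $\kappa$ independent columns. Thus $\kappa\le d$, $U\le\mu_\kappa$, and $V\lesssim\mu_\kappa$. We are not in Case 2, and we apply Lemma A.3 with $j=\kappa$. If $\kappa=\infty$, then $V\lesssim\sigma^2\le\mu_d$, and we apply it with $j=d$. Either way $\mathcal I_\xi(V^{p/2})\lesssim\omega(\xi)$, which proves (a). □

### A.3 PROOFS OF THEOREM 1(b) AND PROPOSITION 1

**Lemma A.4.** *Let* $S$ *index* $m$ *columns of* $\mathbf G$ *of rank* $\rho$, *where* $1\le m\le q-1$. *For* $t\ge1$, *let* $T>0$ *solve* $\zeta T^2e^T=t^2$, *and assume* $T\ge\max(1,2q|\log\xi_1|)$. *There is a set* $A$ *of pairs* $(s,\mathbf w)$ *on which* $\sigma^2\ge\zeta T^2$ *and* $\min_{i\in S}v_i\ge t^2$, *such that*

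$$\int E_{\mathbf w}\big(I_A|\boldsymbol\Sigma|^{-1/2}\big)\,ds\gtrsim t^{-\rho}\,T^{-m}(\zeta T^2)^{-(d-\rho)/2}.$$

**Proof:** Put $\beta_i=\ell_i-s$ and fix $i_0\notin S$. Define $A$ by

$$T\le h\le2T,\qquad \beta_i\in[T,T+1]\ \ (i\in S),\qquad \beta_i\in[-T/(2q),0]\ \ (i\notin S,\ i\ne i_0).$$

The two stated inequalities hold on $A$. Since $\sum_i\beta_i=-q\log\xi_1$, we also have $\beta_{i_0}\le T/2-T+T/2=0$. Consequently,

$$|\boldsymbol\Sigma|\le\sigma^{2d}\,\big|\mathbf I+\mathbf G\mathbf G'+e^{T+1}\mathbf G_S\mathbf G_S'\big|\lesssim(\zeta T^2)^de^{\rho T}=t^{2\rho}(\zeta T^2)^{d-\rho}.$$

On $A$ we have $|w_i|\le3$ for $i\ne i_0$. So the joint density of $(\beta_i)_{i\ne i_0}$ given $s$ is at least $bT^{-(q-1)}$ on the defining box. That box has volume $\{T/(2q)\}^{q-1-m}$, and $s$ ranges over an interval of length $\log4$. Multiplying these bounds proves the lemma. □

**Proof of Theorem 1(b):** Choose a circuit $S$ with $m=\kappa+1\le5\le q-1$. Its rank is $\kappa$ by Lemma A.1(c). Define $\lambda=(d-\kappa)/2$ and $Z_t=\zeta\log^2t$, and suppose that

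$$Z_t\ge1,\qquad\zeta\le t^{1/2},\qquad2q|\log\xi_1|\le\log t.\tag{A.4}$$

For $t$ above an absolute constant, the solution of $\zeta T^2e^T=t^2$ then lies in $[\log t,3\log t]$, so Lemma A.4 applies.

On $A$ we have $\sigma^2\ge1$, and hence $L\gtrsim|\boldsymbol\Sigma|^{-1/2}$. By Lemma A.1(d) we also have $V\gtrsim t^2$. The conditional probability of $|\mathbf c'\mathbf z|>t$ is therefore bounded below on $A$, whatever the conditional mean. This gives

$$P(|\mathbf c'\mathbf z|>t\mid\mathbf y)\gtrsim t^{-\kappa}(\log t)^{-\kappa-1}\int_{\text{(A.4)}}Z_t^{-\lambda}\,d\Pi.\tag{A.5}$$

For large $t$, the region (A.4) contains a fixed compact set of positive $\Pi$-measure. The integral is then at least $b(\log t)^{-2\lambda}$, and $\kappa+1+2\lambda=N$. Markov's inequality now rules out a finite moment of order $p>\kappa$.

The last assertion of Theorem 1 follows because $\kappa\le4<N-1$. □

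**Proof of Proposition 1:** (a) Here $\mathbf x=\mathbf 0$. For fixed $\xi$ and $\mathbf w$, all the variances tend to zero as $s\to-\infty$. Thus $L$ stays bounded away from zero, and $\mathcal I_\xi(1)=\infty$.

(b) By (A.2), $\mathbf x=\mathbf G_S\mathbf u$ for a set $S$ of $k\le q-1$ independent columns. Apply Lemma A.4 with $\xi_1=1$, $t=1$, and $\xi_2\to0$, so that $T\sim\log(1/\xi_2)$. On $A$ we have $\mathbf x'\boldsymbol\Sigma^{-1}\mathbf x\le\sum_{i\in S}u_i^2/v_i\le C$. Hence

$$\mathcal I_\xi(1)\gtrsim\xi_2^{-(d-k)/2}\{\log(1/\xi_2)\}^{-d}.$$

Fix $\xi_1=1$, and give $\xi_2$ a density proportional to $\xi_2^{\alpha'-1}$ on $(0,1)$, where $\alpha<\alpha'<(d-k)/2$. Then $E\zeta^{-\alpha}<\infty$ but $\int\mathcal I_\xi(1)\,d\Pi=\infty$.

(c) Taking $\mathbf z=\mathbf 1$ in (A.3) gives $V\ge\sigma^2/N$ for $\mathbf c=\mathbf e_j$. Let $\xi_1=1$. If $1\le\sigma^2\le\xi_2$ and $\max_i|w_i|\le1$, then $L\gtrsim\sigma^{-d}$. So $\mathcal I_\xi(V^{d/2})\gtrsim\log\xi_2$. Choose a proper prior on $\xi_2>1$ with $E\log\xi_2=\infty$. □

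### A.4 PROOFS OF THEOREM 2 AND COROLLARY 1

Both expectations in (2.4) are at least $b(\log t)^{-2\lambda}$ for large $t$. Errors of order $t^{-b}$ can therefore be absorbed in them.

*Lower bound.* Apply (A.5). The second restriction in (A.4) removes at most $t^{-\lambda/2}$ from $E(Z_t^{-\lambda}I_{(Z_t\ge1)})$. The third removes at most $\Pi(2q|\log\xi_1|>\log t)\lesssim t^{-\epsilon/(2q)}$.

*Upper bound.* Put

$$Y=\max(U,\sigma^2),\qquad Q(t)=t^{-\kappa}(\log t)^{-\kappa-1}E\min(1,Z_t^{-\lambda}).$$

Steps 1–3 show that $P(Y>t^2\mid\mathbf y)\lesssim Q(t)$, and Step 4 transfers this bound to $\mathbf c'\mathbf z$.

*Step 1: Reduction to the smallest circuits.* Since $\kappa+1\le d$, Lemma A.3 applies with $j=\kappa+1$ and $p=\kappa+1/2$. It gives

$$P(\mu_{\kappa+1}>t^2\mid\mathbf y)\lesssim t^{-\kappa-1/2}.$$

This event includes $\sigma^2>t^2$. It also includes $\min_{i\in S}v_i>t^2$ for each circuit with $|S|>\kappa+1$. It remains to fix a circuit $S$ of size $\kappa+1$ and treat

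$$E_t=\Big\{\min_{i\in S}\ell_i>T,\ \mu_{\kappa+1}\le t^2\Big\},\qquad\text{where now }T=2\log t.$$

Any $\kappa$ columns in $S$ are independent. So $\mu_1\cdots\mu_\kappa$ is at least the product of the $\kappa$ largest $v_i$ in $S$, which is at least $(\prod_{i\in S}v_i)^{\kappa/(\kappa+1)}$. By Lemma A.1(b),

$$L\lesssim\phi(\mu_d)\,\chi(\boldsymbol\ell_S),\qquad\phi(\mu)=\mu^{-\lambda}e^{-b/\mu},\qquad\chi(\boldsymbol\ell_S)=\exp\Big\{-\frac{\kappa}{2(\kappa+1)}\sum_{i\in S}\ell_i\Big\}.\tag{A.6}$$

On $[T,\infty)^{\kappa+1}$, both the supremum and the integral of $\chi$ are at most $Ct^{-\kappa}$. The integral bound uses $\kappa\ge1$.

*Step 2: The part of $E_t$ with $\sigma^2\le\xi_1t$.* Here each $\ell_i$ has prior mean $s-\log\xi_1\le T/2$ given $s$. Let $J\supset S$ have $m\le q-1$ elements. Where $\min_{i\in S}\ell_i>T$, the density of $\boldsymbol\ell_J$ given $s$ is at most $Ch^{-m}e^{-bT^2/h^2}$. Since $ds=2\,dh/h$, scaling gives

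$$\sup_{h>0}h^{-m}e^{-bT^2/h^2}\lesssim T^{-m},\qquad\int h^{-m}e^{-bT^2/h^2}\,ds\lesssim T^{-m}\qquad(m>0).\tag{A.7}$$

We bound the contribution to $\mathcal I_\xi(E_t)$ in two ways. First, use $\phi(\mu_d)\le\sigma^{-2\lambda}=\zeta^{-\lambda}h^{-2\lambda}$ and take $J=S$. Then (A.6) and (A.7) give the bound

$$Ct^{-\kappa}\zeta^{-\lambda}T^{-\kappa-1-2\lambda}.$$

Second, on $E_t$ the value $\mu_d$ equals either $\sigma^2$ or some $v_i$ with $i\notin S$. Thus

$$\phi(\mu_d)\le\phi(e^s)+\sum_{i\notin S}\phi(e^{\ell_i}),\qquad\text{and}\qquad\int_{\mathbb R}\phi(e^u)\,du<\infty.$$

For the first term, take $J=S$ and use the supremum in (A.7). This gives $Ct^{-\kappa}T^{-\kappa-1}$. For the term with index $i$, take $J=S\cup\{i\}$, which has at most $6\le q-1$ elements. Integrating over $\boldsymbol\ell_J$ and then over $s$ gives $Ct^{-\kappa}T^{-\kappa-2}$.

The smaller of the two bounds is at most $Ct^{-\kappa}T^{-\kappa-1}\min(1,Z_t^{-\lambda})$. Its $\Pi$-integral is at most $CQ(t)$.

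*Step 3: The part of $E_t$ with $\sigma^2>\xi_1t$.* If $\xi_1\ge t^{-1/2}$, then $\sigma^2>t^{1/2}$. By (A.6), $L\lesssim t^{-\kappa}\sigma^{-2\lambda}$, so the contribution is at most $Ct^{-\kappa-\lambda/2}$.

If $\xi_1<t^{-1/2}$, use $\mathcal I_\xi(E_t)\le t^{-\kappa}\mathcal I_\xi(\mu_\kappa^{\kappa/2})\lesssim t^{-\kappa}$, together with $\Pi(\xi_1<t^{-1/2})\lesssim t^{-\epsilon/2}$. Both contributions are $O(Q(t))$.

*Step 4: Passage to $\mathbf c'\mathbf z$.* This is the usual argument for a product with a light-tailed factor (Breiman 1965). By Lemma A.1, under the posterior

$$|\mathbf c'\mathbf z|\le C_0+C_0Y^{1/2}|X|,$$

where $X$ is standard normal and independent of $Y$. Put $\Lambda=\max(1,2C_0|X|)$. For $1\le a\le t^{1/2}$ we have $Q(t/a)\lesssim a^\kappa Q(t)$. Hence, for large $t$,

$$P(|\mathbf c'\mathbf z|>t\mid\mathbf y)\le P(Y^{1/2}>t/\Lambda\mid\mathbf y)\lesssim E(\Lambda^\kappa)\,Q(t)+P(\Lambda>t^{1/2})\lesssim Q(t).\qquad\square$$

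**Proof of Corollary 1:** Each listed prior satisfies the moment assumption on $\xi_1$, and $N\ge8$ gives $\lambda>1$. Put $\theta=(\log t)^{-2}$, so that $Z_t=\zeta/\theta$.

For two inverse gamma priors, $E\zeta^{-\lambda}<\infty$. Both expectations in (2.4) then have order $\theta^\lambda$.

If $\xi_1$ has Pareto density $\pi_1$, the density of $\zeta$ at $x$ is $E\{\xi_2^{-1}\pi_1(x/\xi_2)\}$. As $x\to0$, this tends to a positive finite limit for inverse gamma $\xi_2$, and it has order $\log(1/x)$ for Pareto $\xi_2$. Integrating separately below and above $\theta$, both expectations have order $\theta$ in the first case and $\theta\log(1/\theta)$ in the second. □

### A.5 PROOF OF THEOREM 3

(a) Take $\mathbf z=\mathbf e_j$ in (2.2). The support of $\mathbf B\mathbf e_j$ consists of $j$ and its neighbors, with $o$ removed.

(b) Combine (a) with Fact 1.

(c) Let $o'=(n_1,1)$, and let $\mathbf z$ be the solution of $\Delta\mathbf z=\mathbf e_{o'}-\mathbf e_o$ with $\mathbf 1'\mathbf z=0$. By uniqueness, reflection in the middle row changes the sign of $\mathbf z$. So $\mathbf z$ vanishes on that row. By the strong maximum principle it vanishes nowhere else. Also $\|\mathbf B\mathbf z\|_0=1$.

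(d) For a set $S$ of four rows of $\mathbf B$, let $H_S$ be the five-dimensional space of $\mathbf z$ with $\mathbf B\mathbf z$ supported in $S$. For a set $J$ of at most four sites, let $H_{S,J}=\{\mathbf z\in H_S:\mathbf z_J=\mathbf 0\}$, and let $A_{S,J}$ be the union of the supports of its elements.

There are at most $n^8$ sets $A_{S,J}$, and they are not random. The probability that one of them has at least $R$ sites and is wholly unobserved is at most $n^8e^{-\pi_0R}=1/n$. Assume that this does not happen.

If $H_S\cap\ker\mathbf D$ is nonzero, its codimension in $H_S$ is at most four. It therefore equals some $H_{S,J}$, and that $A_{S,J}$ is wholly unobserved. Thus every $\mathbf z$ with $\mathbf D\mathbf z=\mathbf 0$ and $\|\mathbf B\mathbf z\|_0\le4$ has fewer than $R$ nonzero entries.

Take such a $\mathbf z$ with $z_j\ne0$. Join two of its support points when their graph distance is at most two. Let $\tilde{\mathbf z}$ equal $\mathbf z$ on the component containing $j$, and zero elsewhere. The Laplacians of $\tilde{\mathbf z}$ and $\mathbf z-\tilde{\mathbf z}$ have disjoint supports, so $\|\mathbf B\tilde{\mathbf z}\|_0\le\|\mathbf B\mathbf z\|_0$. The support of $\tilde{\mathbf z}$ has diameter less than $2R-2$.

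If $j$ is at distance at least $2R$ from the boundary, then $\tilde{\mathbf z}$ contradicts Fact 1. Hence $\kappa_j=4$ at such a site.

For any $j$, the inequality $2R-2\le\min(n_1,n_2)-3$ shows that $\tilde{\mathbf z}$ meets the support assumption of Fact 2. So $\|\mathbf B\mathbf z\|_0\le2$ forces $\tilde{\mathbf z}$ to be a multiple of $\mathbf e_o$. In that event $j=o$ and $\|\mathbf B\mathbf z\|_0=2$. This proves $\kappa_j\ge2$ for $j\ne o$ and, with (a), $\kappa_o=1$. □
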